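\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\title[Limit laws for Bregman superquantiles]{Bregman superquantiles. All the limit laws of the Monte Carlo estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Labopin-Richard, Gamboa, Garivier and Iooss proved that the Monte Carlo estimator of the Bregman superquantile is asymptotically Gaussian under smoothness and growth conditions. In this work, we give a necessary and sufficient condition. It holds for any differentiable strictly convex generator and any centering and scaling, with no density or moment assumption. More generally, we find every nondegenerate limit law of the estimator and its exact domain of attraction. The list contains the Gaussian law, powers and logarithms of totally skewed stable variables, and the extreme value laws. The main step is a converse to the delta method: a limit law can exist only if the excesses over the quantile, in the scale of the generator, have a regularly varying truncated second moment.
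\end{abstract}

\maketitle

\section{Introduction}

\subsection{Aim and scope}

The aim of this article is to decide when the plug-in estimator of the Bregman superquantile has a limit law, and to identify this law. The Bregman superquantile was introduced in \cite{LGGI}. It is the superquantile of a risk $X$ computed in the scale $\gamma'$, where $\gamma$ is a strictly convex function. The main result of that paper, \cite[Theorem 3.1]{LGGI}, concerns levels $\alpha>1/2$. It gives weak consistency when $\gamma'\circ F_X^{-1}$ is $\mathcal C^1$ with derivative $O((1-t)^{-2+\eps})$. It gives asymptotic normality when this function is $\mathcal C^2$ with second derivative $O((1-t)^{-5/2+\eps})$. We replace the condition for normality by a necessary and sufficient one, and we do the same for every other possible limit.

Section 2 contains the definitions. In Section 3 we state the results and work out some examples. The proofs are gathered in Section 4.

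\subsection{Earlier limit theorems}

For the classical superquantile, where $\gamma'$ is affine, much more than \cite[Theorem 3.1]{LGGI} is known. A first moment of the right tail gives consistency. A second moment and the continuity of $F_X^{-1}$ at $\alpha$ give normality (see \cite{BJPZ}, \cite{GWZ}, and \cite{DM} for dependent data). The effect of a jump of $F_X^{-1}$ was found by Stigler \cite{Sti}. Cs\"org\H o, Haeusler and Mason \cite{CHM} obtained necessary and sufficient conditions for the convergence in law of sums of upper order statistics, which settles the affine case (see also \cite{MS}). Finite sample bounds, which we do not consider, are studied in \cite{BE}.

For a general $\gamma$, the estimator is $\gamma'^{-1}(T_n)$, where $T_n$ is a classical empirical superquantile. The delta method then gives sufficient conditions, as it does for quasi-arithmetic means in \cite{dC} and \cite{BB}. Balkema \cite{Bal} studied monotone transformations when a sequence and its image are \emph{both} assumed to have limit laws.

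These results do not give necessity, because $\gamma'^{-1}(T_n)$ may have a limit law when $T_n$ has none. This happens for slowly varying tails, by a phenomenon due to Darling \cite{Dar}. It is also conceivable that oscillations of $\gamma'$ cancel oscillations of the law of $T_n$. Proposition \ref{rigid} shows that such a cancellation never occurs, so that slowly varying tails are the only exception. To our knowledge, this proposition and the resulting characterizations are new.

\section{Bregman superquantiles}

\subsection{Definitions}

Let $\gamma$ be strictly convex and differentiable on an open interval $\dom_\gamma$. Then $\gamma'$ is an increasing homeomorphism onto an open interval, and we write $g:=\gamma'^{-1}$. Let $\alpha\in\,]0,1[$ and $p:=1-\alpha$. Let $X$ take its values in $\dom_\gamma$, with left-continuous quantile function $F_X^{-1}$. Our only standing assumption is that $F_X^{-1}$ is not constant on $]\alpha,1[$. This holds for every continuous distribution, which is the setting of \cite{LGGI}. We set
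$$Z:=\gamma'(X),\quad q:=F_Z^{-1}(\alpha),\quad q':=F_Z^{-1}(\alpha+),\quad Y:=(Z-q)_+,\quad \mu:=\E Y\in\,]0,\infty].$$
Notice that $\P(Y=0)\ge\alpha$.

\begin{definition}[\cite{LGGI}]
The Bregman superquantile of $X$ is
$$Q=Q^{d_\gamma}_\alpha(X):=g(\tau),\qquad \tau:=\frac1p\int_\alpha^1F_Z^{-1}(u)\,du=q+\frac\mu p,$$
with the convention $g(+\infty):=\sup\dom_\gamma$.
\end{definition}

When $F_X$ is continuous, $\tau=\E(\gamma'(X)\,|\,X\ge F_X^{-1}(\alpha))$. Our conditions involve two truncated quantities,
$$D(y):=\E\big[(Y\wedge y)^2\big],\qquad U(t):=Q^{d_\gamma}_\alpha\big(X\wedge F_X^{-1}(1-1/t)\big)\quad(t>1/p).$$
With $G(y):=g(q+y/p)$, $y_t:=F_Y^{-1}(1-1/t)$ and $\mu_t:=\E(Y\wedge y_t)$, we have $U(t)=G(\mu_t)$.

\subsection{Attraction, regular variation and stable laws}

\begin{definition}
A sequence of random variables $(\Xi_n)$ is attracted to $W$ if $W$ is nondegenerate and $(\Xi_n-b_n)/a_n\Longrightarrow W$ for some constants $a_n>0$ and $b_n$. It has a limit law if it is attracted to some $W$.
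\end{definition}

By convergence of types, the law of $W$ is unique up to an increasing affine map.

Let $h_\xi(y):=(y^\xi-1)/\xi$, with $h_0=\ln$. A nondecreasing function $f$ belongs to $ERV_\xi$ (extended regular variation) if, for some positive function $a$,
$$\frac{f(ty)-f(t)}{a(t)}\underset{t\to\infty}{\longrightarrow}h_\xi(y)\qquad(y>0).$$
For $\rho\ge0$ and $c\in[0,1]$, let
$$k_{\rho,c}(y):=c+(1-c)y^\rho\quad(y>0),\qquad k_{\rho,c}(y):=c-c|y|^\rho\quad(y<0).$$
In particular, $k_{0,c}(y)=\ind_{y>0}$.

For $0<\nu\le2$, let $S_\nu$ be the totally skewed stable variable such that, for $\theta>0$,
$$\ln\E e^{-\theta S_\nu}=-\theta^\nu\ \ (\nu<1),\qquad \theta\ln\theta\ \ (\nu=1),\qquad \theta^\nu\ \ (\nu>1).$$
With $\mathcal E$ a standard exponential variable, we put
$$\Theta_0:=1/\mathcal E,\qquad \Theta_\nu:=S_\nu^{\nu/(1-\nu)}\ \ (0<\nu<1),\qquad\Theta_1:=e^{S_1}.$$

\section{Estimation of the Bregman superquantile}

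\subsection{Monte Carlo estimator}

Let $X_1,X_2,\dots$ be independent copies of $X$, with associated variables $Z_i$ and $Y_i$, and let $\bar Y_n:=n^{-1}\sum_{i\le n}Y_i$. The estimator of \cite{LGGI} is
$$\widehat Q_n:=g(T_n),\qquad T_n:=\frac1{np}\sum_{i=\lfloor n\alpha\rfloor+1}^nZ_{(i)},$$
where $Z_{(1)}\le\dots\le Z_{(n)}$. If $T_n$ is outside the domain of $g$, we give $\widehat Q_n$ an arbitrary value. By Lemma \ref{reduc}, this almost surely happens only finitely often.

\subsection{Asymptotics}

We begin with asymptotic normality, for which the conditions are the following.

\begin{itemize}
\item[\textbf{N1)}] $D$ is slowly varying at infinity. Equivalently, $Y$ is in the domain of attraction of the normal law. This implies $\mu<\infty$.
\item[\textbf{N2)}] $F_X^{-1}$ is continuous at $\alpha$, or $\E Y^2=\infty$.
\item[\textbf{N3)}] For every real $y$, $\ \dfrac{\gamma'(Q+uy)-\gamma'(Q)}{\gamma'(Q+u)-\gamma'(Q)}\to y$ as $u\downarrow0$.
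\end{itemize}

\begin{theorem}\label{normal}
$\;$
\begin{itemize}
\item[i)] We always have $\widehat Q_n\to Q$ almost surely.
\item[ii)] $(\widehat Q_n)$ is attracted to a Gaussian variable if, and only if, \textbf{N1}, \textbf{N2} and \textbf{N3} hold. In that case, if $e_n>0$ is such that $(\bar Y_n-\mu)/(pe_n)\Longrightarrow\mathcal N(0,1)$, then
$$\frac{\widehat Q_n-Q}{g(\tau+e_n)-Q}\Longrightarrow\mathcal N(0,1).$$
\end{itemize}
\end{theorem}

\begin{remark}
Part i) is essentially known and is stated for completeness. The normality assumption of \cite{LGGI} implies $q=q'$ and $\E Y^2<\infty$. The variance formula given there presupposes $0<\gamma''(Q)<\infty$, which implies \textbf{N3}. Taking $e_n=\sqrt{\Var Y}/(p\sqrt n)$, we recover the asymptotic variance $\Var Y/(p\gamma''(Q))^2$.
\end{remark}

Part ii) is a consequence of the description of all the limits, which uses three more conditions.

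\begin{itemize}
\item[\textbf{A}$(\nu)$] $D$ is regularly varying at infinity with index $2-\nu$, where $0\le\nu\le2$. For $\nu<2$, this means that $\P(Y>y)$ is regularly varying with index $-\nu$.
\item[\textbf{B}$(\rho,c)$] For every $y\ne0$, $\ \dfrac{g(\tau+uy)-g(\tau-u)}{g(\tau+u)-g(\tau-u)}\to k_{\rho,c}(y)$ as $u\downarrow0$.
\item[\textbf{C}$(\xi)$] $U\in ERV_\xi$.
\end{itemize}

Under \textbf{A}$(\nu)$ with $\nu>1$, $\tau$ is finite, and we define a variable $S$ and a sequence $(c_n)$.
\begin{itemize}
\item If $\E Y^2<\infty$, then $c_n:=1/(p\sqrt n)$ and $S:=\min(N_q,N_{q'})$. Here $(N_q,N_{q'})$ is a centered Gaussian vector with the covariance matrix of $((Z-q)_+,(Z-q')_+)$.
\item If $\E Y^2=\infty$, then $S:=S_\nu$, and $(c_n)$ is such that $(\bar Y_n-\mu)/(pc_n)\Longrightarrow S_\nu$. Such a sequence exists by the stable central limit theorem \cite[XVII.5]{Fel}.
\end{itemize}
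In both cases $c_n\to0$ and $c_{n+1}/c_n\to1$.

\begin{theorem}\label{all}
$(\widehat Q_n)$ has a limit law if, and only if, one of the two following situations occurs.
\begin{itemize}
\item[i)] \textbf{A}$(\nu)$ and \textbf{B}$(\rho,c)$ hold for some $\nu\in\,]1,2]$, $\rho\ge0$ and $c\in[0,1]$. Then
$$\frac{\widehat Q_n-g(\tau-c_n)}{g(\tau+c_n)-g(\tau-c_n)}\Longrightarrow k_{\rho,c}(S).$$
\item[ii)] \textbf{A}$(\nu)$ and \textbf{C}$(\xi)$ hold for some $\nu\in[0,1]$ and $\xi\in\R$. Then $(\widehat Q_n)$ is attracted to $h_\xi(\Theta_\nu)$. More precisely, for a constant $C_\nu>0$ depending only on $\nu$,
$$\frac{\widehat Q_n-U(n)}{U(2n)-U(n)}\Longrightarrow\frac{h_\xi(C_\nu\Theta_\nu)}{h_\xi(2)}.$$
\end{itemize}
\end{theorem}

The laws of the variables $h_\xi(\Theta_0)$ are the extreme value laws. The difficult part of Theorem \ref{all} is the necessity of \textbf{A}$(\nu)$, which is the object of the next proposition. Its proof only uses that $G$ is continuous and strictly increasing on $[0,\infty[$, and that $Y$ is nonnegative with an atom at $0$.

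\begin{proposition}\label{rigid}
Assume that $\E Y^2=\infty$ and that $(G(\bar Y_n))$ has a limit law. Then \textbf{A}$(\nu)$ holds for some $\nu\in[0,2]$. If $\nu\le1$, then \textbf{C}$(\xi)$ holds for some $\xi$.
\end{proposition}

The proof reads the far left tail of the limit law. Its logarithm determines the behaviour of $G$ in terms of the Cram\'er transform of $Y$. The prefactor of the tail then measures a local index of this transform, and forces the index to converge. An atom at the left endpoint of the limit law needs a separate argument, based on ladder epochs.

\subsection{Examples of asymptotic behaviour}

\subsubsection{Harmonic superquantile}
Here $\gamma'(x)=1-1/x$, so that $Y$ is bounded. The estimator is asymptotically Gaussian if, and only if, $F_X^{-1}$ is continuous at $\alpha$. Otherwise it is attracted to $\min(N_q,N_{q'})$.

\subsubsection{Geometric superquantile}
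Let $\gamma'=\ln$ and $\P(\ln X>z)=z^{-a}$ for $z\ge1$. Then \textbf{A}$(a\wedge2)$ holds.
\begin{itemize}
\item For $a\ge2$ the limit is Gaussian, and for $1<a<2$ it is $S_a$.
\item For $a=1$ we have $U(t)=e^q(pt)^{1/p}$. The estimator is attracted to $\exp(S_1/p)$.
\item For $a<1$, $\ln U(t)$ is of order $t^{1/a-1}$. As functions in $ERV_\xi$ grow at most polynomially, there is no limit law under any centering and scaling.
\end{itemize}

\subsubsection{Exponential generator}
Let $\gamma(x)=e^x$. If $X$ is exponential with rate $a<1$, then \textbf{A}$(a)$ and \textbf{C}$(0)$ hold, and the estimator is attracted to $\ln S_a$. If $X$ is Pareto with parameter $a>0$, then \textbf{A}$(0)$ holds and $U(t)\sim t^{1/a}$, so that the limit is a Fr\'echet law.

\subsubsection{The usual rate without variance and without second derivative}
Let $Z$ be Pareto with parameter $2$, so that $\tau=2/\sqrt p$. Let $\gamma'(x)=\tau+x\sqrt{\ln(e+1/|x|)}$ and $X=g(Z)$. Then $Q=0$, $\E Y^2=\infty$ and $\gamma''(Q)=\infty$. Nevertheless \textbf{N1}--\textbf{N3} hold with $e_n=p^{-1}\sqrt{(\ln n)/n}$, and
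$$\sqrt n\,(\widehat Q_n-Q)\Longrightarrow\mathcal N(0,2/p^2).$$

\section{Proofs}

\subsection{Mathematical tools}

\subsubsection{Classical results}

We freely use Karamata's theorems, the monotone density theorem and Potter's bounds \cite{BGT}. We also use that monotone functions converging to a continuous limit converge locally uniformly. The other results we need are the following.

\begin{itemize}
\item[(T1)] Esseen's inequality \cite{Ess}. For an absolute constant $C$ and all $r>0$,
$$\sup_z\P(z\le n\bar Y_n\le z+r)\le C\big(n\,\E[1\wedge(Y_1-Y_2)^2/r^2]\big)^{-1/2}.$$
\item[(T2)] The Fisher--Tippett--Gnedenko theorem in quantile form \cite[Theorems 1.1.2 and 1.1.3]{dHF}. Let $w$ be nonincreasing and $A_N>0$. Assume that $(w(Ns)-B_N)/A_N\to k(s)$ as $N\to\infty$ through the integers, at the continuity points $s>0$ of a finite nonconstant monotone function $k$. Then $k=B-Ah_\eta$, where $A>0$ and $\eta$ depends only on $w$.
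\item[(T3)] The Sparre Andersen identity \cite[XII.7]{Fel}. If $\zeta:=\inf\{m\ge1:\bar Y_m\le z\}$ and $0<r<1$, then
$$\ln(1-\E r^\zeta)=-\sum_{m\ge1}\frac{r^m}m\,\P(\bar Y_m\le z).$$
\item[(T4)] The expectation of a convex function of a sum sampled without replacement is at most its value with replacement \cite[Theorem 4]{Hoe}.
\item[(T5)] $S_\nu$ has a bounded continuous density, which is positive on $\R$ if $\nu\ge1$. If $\nu<2$, then $\P(S_\nu>y)$ is of order $y^{-\nu}$ as $y\to\infty$ \cite{Zol}.
\end{itemize}

\subsubsection{Reduction to a sample mean}

The next lemma is a form of the usual linearization (see \cite{Sti}, \cite{GWZ}). We derive it from the minimization formula of \cite{RU}.

\begin{lemma}\label{reduc}
$\;$
\begin{itemize}
\item[i)] $T_n\to\tau$ almost surely.
\item[ii)] If $\E Y^2<\infty$, then $(T_n-\tau)/c_n\Longrightarrow S$, and $S$ has a continuous positive density.
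\item[iii)] If $\E Y^2=\infty$, the Kolmogorov distance between the laws of $T_n$ and $q+\bar Y_n/p$ tends to $0$. Hence the same holds for $\widehat Q_n$ and $G(\bar Y_n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F_n$ be the empirical distribution function of the $Z_i$. The distance $\delta_n:=\|F_n-F_Z\|_\infty$ is $O_\P(n^{-1/2})$ and tends to $0$ almost surely. The convex function $R_n(t):=t+(np)^{-1}\sum_{i\le n}(Z_i-t)_+$ has right derivative $(F_n-\alpha)/p$. It is therefore minimal at $\hat q:=Z_{(\lfloor n\alpha\rfloor+1)}$, and $|T_n-R_n(\hat q)|\le|\hat q|/(np)$.

Let $\bar q$ be the point of $[q,q']$ closest to $\hat q$. Then $\hat q-\bar q\to0$ almost surely. Since $\int_{\bar q}^{\hat q}(F_Z-\alpha)\ge0$,
$$0\le p\big(R_n(\bar q)-R_n(\hat q)\big)=-\int_{\bar q}^{\hat q}(F_n-\alpha)\le|\hat q-\bar q|\,\delta_n.$$
As $F_Z=\alpha$ on $[q,q'[$, the function $R_n$ is almost surely affine on $[q,q']$, with slope at most $\delta_n/p$ in absolute value. Hence, almost surely,
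$$T_n=\min\big(R_n(q),R_n(q')\big)+o(\delta_n)+O(1/n)=q+\bar Y_n/p+O(\delta_n+1/n).$$
The law of large numbers gives i).

Since $\E R_n(q)=\E R_n(q')=\tau$, the central limit theorem gives the convergence in ii). If $q=q'$, then $S$ is Gaussian with variance $\Var Y>0$. If $q<q'$, then
\begin{equation}\label{gap}
(Z-q)_+=(Z-q')_++(q'-q)\ind_{Z>q}\quad\text{a.s.}
\end{equation}
By the standing assumption, $(Z-q')_+$ is not constant on $\{Z>q\}$. So the vector $(N_q,N_{q'})$ is nondegenerate, and $S$ has a continuous positive density.

If $\E Y^2=\infty$, the bound in (T1) with $r=M\sqrt n$ tends to $0$ for every $M$. A perturbation of $\bar Y_n$ of size $O_\P(n^{-1/2})$ is thus negligible in Kolmogorov distance. This gives iii).
\end{proof}

\subsubsection{The Cram\'er transform and its local index}

From here to the end of Section \ref{secrigid}, we assume that $\E Y^2=\infty$. For $\lambda>0$, let
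$$\kappa(\lambda):=-\ln\E e^{-\lambda Y},\qquad J(\lambda):=\kappa(\lambda)-\lambda\kappa'(\lambda).$$
Under $\P_\lambda$, let the $Y_i$ be independent with law $e^{\kappa(\lambda)-\lambda y}\P(Y\in dy)$. Then $\kappa'(\lambda)=\E_\lambda Y$ and $J'(\lambda)=\lambda\Var_\lambda Y>0$. Also $J(0+)=0$, because $0\le J\le\kappa$. For $0<u<J(\infty)$, we set
$$\ell(u):=J^{-1}(u),\qquad x(u):=\kappa'(\ell(u)),\qquad\beta(u):=\frac{\ell(u)J'(\ell(u))}u.$$
The function $x$ decreases from $\mu$ to $0$, and $x'=-1/\ell$. Its inverse is the restriction to $]0,\mu[$ of the nonincreasing function $I(z):=\sup_{\lambda\ge0}(\kappa(\lambda)-\lambda z)$. We write $\beta_-$ and $\beta_+$ for the lower and upper limits of $\beta(u)$ as $u\to0$.

\begin{lemma}\label{index}
As $\lambda\to0$,
\begin{equation}\label{mom}
\lambda J'(\lambda)\sim\E\big[(\lambda Y)^2e^{-\lambda Y}\big],\qquad\E\big[(\lambda Y)^3e^{-\lambda Y}\big]=O(J(\lambda)).
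\end{equation}
Moreover $\beta_+\le2$, and the following are equivalent: $\beta(u)\to\nu$ as $u\to0$; $J$ is regularly varying at $0$ with index $\nu$; \textbf{A}$(\nu)$ holds.
\end{lemma}

\begin{proof}
We have $\E[Y^2e^{-\lambda Y}]\to\infty$ and, for every $M$,
$$\E[Ye^{-\lambda Y}]\le M+\big(\P(Y>M)\,\E[Y^2e^{-\lambda Y}]\big)^{1/2}.$$
Hence $\Var_\lambda Y\sim\E[Y^2e^{-\lambda Y}]$, which is the first claim. Let $\widehat D(\lambda):=\int e^{-\lambda y}dD(y)$. Integrating in $\lambda$, we get
$$J(\lambda)\sim\E\big[1-e^{-\lambda Y}(1+\lambda Y)\big]=\lambda^2\widehat D(\lambda)/2.$$
The second claim follows from $y^3\le6(e^y-1-y)$. We also obtain $\lambda J'/J\sim2+\lambda\widehat D'/\widehat D\le2$. Since $\widehat D'$ is monotone, $\lambda\widehat D'/\widehat D\to\nu-2$ if, and only if, $\widehat D$ is regularly varying at $0$ with index $\nu-2$. By Karamata's Tauberian theorem, this is \textbf{A}$(\nu)$.
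\end{proof}

\subsubsection{Lower tail of the sample mean}

For $s>0$ and $n$ large enough, let
$$K_n(s):=\P\big(\bar Y_n\le x(s/n)\big)=\P\big(nI(\bar Y_n)\ge s\big).$$
The following estimates are of the kind obtained by Jain and Pruitt \cite{JP}, and e) is a version of their exact asymptotics. We prove them in the form we need.

\begin{lemma}\label{tail}
$\;$
\begin{itemize}
\item[a)] $K_n(s)\le e^{-s}$.
\item[b)] For $s\ge25$ and $n$ large enough, there is an integer $j$ such that $|j|\le4\sqrt s$ and $K_n(s+j)\ge e^{-s-j}/(40\sqrt s)$.
\item[c)] If $\beta_-=0$, then $\limsup_nK_n(s)=e^{-s}$. If $\beta_+=0$, then $K_n(s)\to e^{-s}$.
\item[d)] If $\beta_+>0$, then $\liminf_nK_n(s)\le Ce^{-s}/\sqrt s$, with $C$ independent of $s$.
\item[e)] If $\beta_->0$, then $K_n(s)\sim e^{-s}/\sqrt{2\pi s\beta(s/n)}$ when $s\to\infty$ and $s/n\to0$. Moreover, as $s\to\infty$,
$$\limsup_nK_n(s)\sim\frac{e^{-s}}{\sqrt{2\pi s\beta_-}},\qquad\liminf_nK_n(s)\sim\frac{e^{-s}}{\sqrt{2\pi s\beta_+}}.$$
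\end{itemize}
\end{lemma}

\begin{proof}
Let $\lambda:=\ell(s/n)$ and $V:=n\lambda(x(s/n)-\bar Y_n)$. Under $\P_\lambda$, $V$ is centered with variance $\sigma^2:=s\beta(s/n)$. On the first $n$ observations, $d\P/d\P_\lambda=e^{-s-V}$. Since $nI(\bar Y_n)\ge s+V$, we have, for $v>-s$,
\begin{equation}\label{tilt}
K_n(s)=e^{-s}\,\E_\lambda\big[e^{-V}\ind_{V\ge0}\big],\qquad K_n(s+v)\ge e^{-s}\,\E_\lambda\big[e^{-V}\ind_{V\ge v}\big].
\end{equation}
This gives a).

\smallskip
\textbf{Proof of b).} For $n$ large, $\sigma^2\le3s$, so that $\P_\lambda(|V|\le3\sqrt s)\ge2/3$. At most $8\sqrt s$ intervals $[j,j+1[$ meet $[-3\sqrt s,3\sqrt s]$. One of them contains $V$ with $\P_\lambda$-probability at least $1/(12\sqrt s)$. We apply \eqref{tilt} with $v=j$.

\smallskip
\textbf{Proof of c).} Let $u\to0$ along a sequence such that $\beta(u)\to0$. Fix $\eps>0$ and let $n:=\lceil(s+\eps)/u\rceil$. We apply \eqref{tilt} with $nu$ in place of $s$ and $v=-\eps$. The variance of $V$ tends to $0$, so that $K_n(s)\ge e^{-s-2\eps}-o(1)$. If $\beta_+=0$, we may use every $n$, with $u=(s+\eps)/n$.

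\smallskip
\textbf{Proof of d).} By \eqref{mom}, the third absolute moments of the $n$ summands of $V$ add up to at most $Cs$ when $s/n$ is small. The Berry--Esseen theorem gives
\begin{equation}\label{conc}
\sup_v\P_\lambda(v\le V\le v+1)\le\frac1\sigma+\frac{Cs}{\sigma^3}.
\end{equation}
Let $u\to0$ with $\beta(u)\to\beta_+$, and let $n:=\lfloor s/u\rfloor$. Then $K_n(s)\le K_n(nu)$, and we conclude by \eqref{tilt} and \eqref{conc} at the point $nu$.

\smallskip
\textbf{Proof of e).} By \eqref{mom}, for $\lambda'$ small and every $M\ge1$,
$$\tfrac12\beta_-J(\lambda')\le\E\big[(\lambda'Y)^2e^{-\lambda'Y}\big]\le\E\big[(\lambda'Y)^2\ind_{\lambda'Y\le M}\big]+CJ(\lambda')/M.$$
We fix $M$ large and $T\ge1$, and take $\lambda'=MT\lambda$. For $\lambda$ small, this gives
$$\E\big[(\lambda Y)^2\ind_{\lambda Y\le1/T}\big]\ge c_TJ(\lambda),\qquad c_T>0.$$
Since $\P_\lambda(Y=0)\ge\alpha$, for $|t|\le T$ we get
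$$1-|\E_\lambda e^{it\lambda Y}|^2\ge\alpha\,\E_\lambda[1-\cos(t\lambda Y)]\ge\frac{\alpha c_T}{3e}\,t^2J(\lambda).$$
Hence $|\E_\lambda e^{itV}|\le\exp(-c_T'st^2)$ on $[-T,T]$, with $c_T'>0$. Moreover $\sigma^2$ is of order $s$, and $V/\sigma\Longrightarrow\mathcal N(0,1)$ under $\P_\lambda$ by Lyapunov's theorem.

We now follow the classical proof of the local limit theorem \cite[Chapter 10]{Bre}. Let $\varphi$ be continuous and integrable, with a compactly supported Fourier transform. Fourier inversion and dominated convergence give $\sigma\sqrt{2\pi}\,\E_\lambda\varphi(V)\to\int\varphi$. We apply this to $e^{i\theta v}\varphi_0(v)$, $\theta\in\R$, where $\varphi_0(v):=(\sin^2v+\sin^2(\sqrt2v))/v^2>0$. By L\'evy's continuity theorem, $\sigma\sqrt{2\pi}\,\P_\lambda(V\in\cdot)$ converges vaguely to the Lebesgue measure. By \eqref{conc}, these measures are uniformly bounded on unit intervals. We may therefore integrate $e^{-v}\ind_{v\ge0}$, which proves the first claim.

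The upper bound on $\limsup_nK_n(s)$ follows at once. For the lower bound, take $u\to0$ with $\beta(u)\to\beta_-$ and $n=\lceil s/u\rceil$, so that $K_n(s)\ge K_n(nu)$. The lower limit is treated in the same way, with $\beta(u)\to\beta_+$ and $n=\lfloor s/u\rfloor$.
\end{proof}

\subsubsection{The regularly varying case}

For $0<\nu\le2$, let $L_\nu$ be the increasing affine function of $S_\nu$ such that $\ln\E e^{-\theta L_\nu}=\theta h_{\nu-1}(\theta)-\theta$. We set
$$\Phi_\nu(s):=\P\big(L_\nu\le-h_{1-1/\nu}(s)\big).$$

\begin{lemma}\label{stable}
Assume that, along a sequence of integers $n\to\infty$, $\beta(s/n)\to\nu>0$ locally uniformly in $s>0$. Then $K_n(s)\to\Phi_\nu(s)$ along this sequence, for every $s>0$.
\end{lemma}

\begin{proof}
Let $\lambda_n:=\ell(1/n)$. Since $u\ell'(u)/\ell(u)=1/\beta(u)$, we have $\ell(s/n)/\lambda_n\to s^{1/\nu}$, and hence $nJ(\theta\lambda_n)\to\theta^\nu$, both locally uniformly. Let $L^{(n)}:=n\lambda_n(\bar Y_n-x(1/n))$ and $\psi_n(\theta):=\ln\E e^{-\theta L^{(n)}}$. Then $\psi_n(1)=-1$ and $\theta\psi_n'(\theta)-\psi_n(\theta)=nJ(\theta\lambda_n)$. Therefore
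$$\frac{\psi_n(\theta)}\theta=-1+\int_1^\theta\frac{nJ(r\lambda_n)}{r^2}\,dr\longrightarrow-1+h_{\nu-1}(\theta).$$
The laws of $L^{(n)}$ tilted by $e^{-y}$ thus have moment generating functions converging near $0$, and they converge weakly. So the law of $L^{(n)}$ converges vaguely, hence weakly, to that of $L_\nu$. Finally,
$$n\lambda_n\big(x(s/n)-x(1/n)\big)=-\int_1^s\frac{\lambda_n}{\ell(r/n)}\,dr\longrightarrow-h_{1-1/\nu}(s),$$
and $L_\nu$ has no atom.
\end{proof}

For $\nu<1$, $L_\nu+\nu/(1-\nu)$ is a positive multiple of $S_\nu$, and $L_1=S_1+1$. Together with Lemma \ref{tail} c) for $\nu=0$, this shows that under \textbf{A}$(\nu)$ with $\nu\le1$,
\begin{equation}\label{theta}
K_n(s)\longrightarrow\P(\Theta_\nu\le\theta_\nu/s)\qquad(s>0),
\end{equation}
where $\theta_\nu>0$ depends only on $\nu$. The last lemma compares $U$ with the increasing function
$$f(t):=G(x(1/t)).$$

\begin{lemma}\label{trunc}
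Under \textbf{A}$(\nu)$ with $\nu\le1$, we have $U(t)=f(t/s(t))$, where $s(t):=tI(\mu_t)$ tends to a constant $s_\nu\in\,]0,\infty[$ depending only on $\nu$. Consequently $U\in ERV_\xi$ if, and only if, $f\in ERV_\xi$. In that case,
\begin{equation}\label{fU}
\frac{f(ty)-U(t)}{U(2t)-U(t)}\longrightarrow\frac{h_\xi(s_\nu y)}{h_\xi(2)}\qquad(y>0).
\end{equation}
\end{lemma}

\begin{proof}
The identity holds because $\mu_t=x(I(\mu_t))$ for large $t$. We have $s(t)=\sup_{\theta>0}\omega_t(\theta)$, where $\omega_t(\theta):=t\kappa(\theta/y_t)-\theta t\mu_t/y_t$ is concave. Let $\bar F(y):=\P(Y>y)$. By regular variation, $t\bar F(ry_t)\to r^{-\nu}$. This quantity is at most $1$ for $r\ge1$. By Potter's bounds, it is at most $Cr^{-\nu-1/2}$ for $r\le1$.

Put $\lambda=\theta/y_t$. As in the proof of Lemma \ref{index}, the Cauchy--Schwarz inequality gives $(\E[1\wedge\lambda Y])^2=o(\lambda^2D(1/\lambda))$. By Karamata's theorem, $\lambda^2D(1/\lambda)=O(1/t)$. Hence $\kappa(\lambda)=1-\E e^{-\lambda Y}+o(1/t)$, and by dominated convergence
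$$\omega_t(\theta)=\theta\int_0^\infty(e^{-\theta r}-\ind_{r<1})\,t\bar F(ry_t)\,dr+o(1)\longrightarrow\theta\int_0^\infty(e^{-\theta r}-\ind_{r<1})\,r^{-\nu}dr.$$
The limit is $\Gamma(1-\nu)\theta^\nu-\theta/(1-\nu)$ if $\nu<1$, and $\theta(\Gamma'(1)-\ln\theta)$ if $\nu=1$.

For $\nu>0$, this limit has a positive maximum at a unique interior point. By concavity, the suprema converge to this maximum. For $\nu=0$, the limit is $1-\theta$, so that $\liminf s(t)\ge1$. By concavity, $\omega_t$ is decreasing on $[1,\infty[$ for large $t$. Thus $s(t)\le t\kappa(1/y_t)\to1$, and $s_0=1$.

Finally, for every $\eps\in\,]0,1[$ and large $t$, we have $U((1-\eps)s_\nu t)\le f(t)\le U((1+\eps)s_\nu t)$. The remaining claims follow.
\end{proof}

\subsection{Proof of Proposition \ref{rigid}: necessity of regular variation}\label{secrigid}

\begin{proof}
Assume that $W_n:=(G(\bar Y_n)-b_n)/a_n$ converges in law, with a nondegenerate limit distribution function $H$. The proof has six steps.

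\medskip
\textbf{Step 1: Comparable sample sizes have comparable normalizations}
\smallskip

Let $m\ge2n$. We condition on the unordered sample $Y_1,\dots,Y_m$ and set $\Sigma:=\sum_{i\le m}(Y_i-\bar Y_m)^2$. Then $R:=n(\bar Y_n-\bar Y_m)$ is a centered sum sampled without replacement. Using (T4), its conditional moments satisfy
$$\E R^2=\frac{n(m-n)}{m(m-1)}\Sigma\ge\frac n{2m}\Sigma,\qquad\E R^4\le\frac nm\Sigma^2+3\frac{n^2}{m^2}\Sigma^2\le\frac{4n}m\Sigma^2.$$
If $\Sigma>0$, the Cauchy--Schwarz and H\"older inequalities give
$$\P(R\ge0)\ge\frac{(\E|R|)^2}{4\E R^2}\ge\frac{(\E R^2)^2}{4\E R^4}\ge\frac n{64m}.$$
If $\Sigma=0$, then $R=0$. Hence $\P(\bar Y_m>z)\le64(m/n)\P(\bar Y_n>z)$ for every $z$.

Now fix an integer $M\ge1$ and let $1/M\le m/n\le M$. By independence and the previous bound,
$$\P(\bar Y_m>z)^{2M}\le\P(\bar Y_{2Mm}>z)\le128M^2\,\P(\bar Y_n>z).$$
The same holds with $<z$ in place of $>z$. So the variables
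$$\frac{G(\bar Y_m)-b_n}{a_n}=\frac{a_m}{a_n}W_m+\frac{b_m-b_n}{a_n}$$
form a tight family. As $H$ is nondegenerate and $m,n$ play symmetric roles,
\begin{equation}\label{comp}
\frac{a_m}{a_n},\quad\frac{a_n}{a_m},\quad\frac{b_m-b_n}{a_n}\quad\text{are bounded for }\ \frac1M\le\frac mn\le M.
\end{equation}

\medskip
\textbf{Step 2: The left tail of the limit}
\smallskip

We introduce the nonincreasing functions
$$f_n(s):=\frac{f(n/s)-b_n}{a_n},\qquad w(s):=H^{-1}(e^{-s}).$$
We have $K_n(s)=\P(W_n\le f_n(s))$. Therefore, along any subsequence,
\begin{equation}\label{port}
\text{if }f_n(r_n)\to y\in[-\infty,\infty],\text{ the limit points of }K_n(r_n)\text{ lie in }[H(y-),H(y)].
\end{equation}
Let $0<\eps<1$. We apply Lemma \ref{tail} b) at the point $(1+\eps/2)s$. It gives $\liminf_nK_n(s)\ge e^{-(1+\eps)s}$ for $s$ larger than some $r_\eps$. With Lemma \ref{tail} a) and \eqref{port}, we obtain
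\begin{equation}\label{sand}
w((1+\eps)s)\le\liminf_nf_n(s)\le\limsup_nf_n(s)\le w((1-\eps)s)\qquad(s\ge r_\eps).
\end{equation}

\medskip
\textbf{Step 3: The case of an atom at the left endpoint}
\smallskip

Assume in this step that $w$ is eventually constant. After changing $b_n$, the constant is $0$. Then $H(0-)=0$ and $\pi_0:=H(0)\in\,]0,1[$. We show that \textbf{A}$(1/\pi_0)$ holds. This is a version, with a moving centering, of the link between Spitzer's condition and stable attraction found by Emery \cite{Eme} and Doney \cite{Don}.

By \eqref{sand} and monotonicity, $f_n\to0$ locally uniformly on some half-line $[r,\infty[$. For $1/M\le m/n\le M$ and $s=Mr$, we have
$$f(n/s)=b_n+a_nf_n(s)=b_m+a_mf_m(sm/n).$$
By \eqref{comp}, $b_m-b_n=o(a_n)$ uniformly in this range. Let $\delta>0$. It follows that the limit points of $\P(G(\bar Y_m)\le b_n+\delta a_n)$ in this range lie in $[\pi_0,H(C_M\delta)]$, for some constant $C_M$. For $\delta$ small and $n$ large, both $\P(W_n<\delta)$ and $\P(W_n>\delta)$ are positive, so that $b_n+\delta a_n$ is a value of $G$. Letting $\delta$ tend to $0$ slowly, we find $z_n>0$ such that, for every $M$,
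$$\sup_{n/M\le m\le Mn}\big|\P(\bar Y_m\le z_n)-\pi_0\big|\longrightarrow0.$$
Let $\zeta:=\inf\{m\ge1:\bar Y_m\le z_n\}$ and $\phi_n(\theta):=1-\E e^{-\theta\zeta/n}$ for $\theta>0$. By (T3) and dominated convergence,
\begin{equation}\label{frul}
\ln\frac{\phi_n(\theta)}{\phi_n(1)}\longrightarrow\pi_0\int_0^\infty\frac{e^{-t}-e^{-\theta t}}t\,dt=\pi_0\ln\theta.
\end{equation}

Let $\lambda_{n,\theta}$ be the unique positive root of $\lambda z_n-\kappa(\lambda)=\theta/n$. The law of large numbers gives $\liminf z_n\ge\mu$, and $\kappa(\lambda)<\lambda\mu$ for every $\lambda>0$. Hence $\lambda_{n,\theta}\to0$. The equation then gives $\lambda_{n,\theta}z_n\to0$.

Put $\Delta:=\zeta(z_n-\bar Y_\zeta)\in[0,z_n]$, with $\Delta:=0$ if $\zeta=\infty$. The martingale $\exp(\lambda_{n,\theta}m(z_n-\bar Y_m)-m\theta/n)$, stopped at $\zeta$, is bounded and tends to $0$ on $\{\zeta=\infty\}$. Optional stopping gives
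$$\phi_n(\theta)=\E\big[e^{-\theta\zeta/n}(e^{\lambda_{n,\theta}\Delta}-1)\big]\sim\lambda_{n,\theta}\,\E\big[e^{-\theta\zeta/n}\Delta\big].$$
In particular $\phi_n(\theta)\to0$. Moreover,
$$0\le\E\Delta-\E\big[e^{-\theta\zeta/n}\Delta\big]\le z_n\phi_n(\theta),\qquad\E\Delta\ge z_n\P(Y_1=0)\ge\alpha z_n.$$
Thus $\phi_n(\theta)\sim\lambda_{n,\theta}\E\Delta$, and \eqref{frul} yields $\lambda_{n,\theta}/\lambda_{n,1}\to\theta^{\pi_0}$.

Let $\nu:=1/\pi_0>1$. The convex function $\chi_n(y):=n(y\lambda_{n,1}z_n-\kappa(y\lambda_{n,1}))$ is increasing where it is positive, and equals $\theta$ at $y=\lambda_{n,\theta}/\lambda_{n,1}$. So $\chi_n(y)\to y^\nu$ for $y>0$. By convexity the derivatives converge too, and
$$nJ(y\lambda_{n,1})=y\chi_n'(y)-\chi_n(y)\longrightarrow(\nu-1)y^\nu.$$
Inverting, $\ell(s/n)/\ell(1/n)\to s^{1/\nu}$. As $\ell$ is monotone, it is regularly varying with index $1/\nu$, and $J$ is regularly varying with index $\nu$. Lemma \ref{index} gives \textbf{A}$(\nu)$. Since $\nu>1$, the proposition is proved in this case.

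\medskip
\textbf{Step 4: Extended regular variation of $f$}
\smallskip

From now on, $w$ is not eventually constant. For every integer $N\ge1$,
$$f_{Nn}(Ns)=\frac{a_n}{a_{Nn}}f_n(s)+\frac{b_n-b_{Nn}}{a_{Nn}}.$$
Taking $N$ large, \eqref{comp} and \eqref{sand} show that $(f_n(s))_n$ is bounded for every $s>0$. By Helly's theorem, every subsequence has a further subsequence along which $f_n$ converges to a finite nonincreasing function $k$, at its continuity points. By \eqref{sand}, $k$ is not constant.

For each $N$, let $(A_N,B_N)$ be a limit point of $(a_n/a_{Nn},(b_n-b_{Nn})/a_{Nn})$ along this subsequence. By \eqref{comp}, $A_N>0$. At the continuity points $s$ of $k$ such that $Ns\ge r_\eps$, \eqref{sand} gives
$$w((1+\eps)Ns)\le A_Nk(s)+B_N\le w((1-\eps)Ns).$$
Let $s'<s<s''$, where $s'$ and $s''$ are continuity points. Choosing $\eps$ small, we get $k(s'')\le(w(Ns)-B_N)/A_N\le k(s')$ for $N$ large. So (T2) applies, and $k=B-Ah_\eta$ with $A>0$. The index $\eta$ depends only on $w$, and not on the subsequence.

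These subsequential convergences are locally uniform. It follows that, along all the integers,
$$\frac{f(ny)-f(n)}{f(2n)-f(n)}\longrightarrow\frac{h_\eta(1/y)}{h_\eta(1/2)}=\frac{h_{-\eta}(y)}{h_{-\eta}(2)}$$
locally uniformly in $y>0$. Hence $f\in ERV_{-\eta}$. By Lemmas \ref{index} and \ref{trunc}, it only remains to prove that $\beta_-=\beta_+$.

\medskip
\textbf{Step 5: Convergence of the local index, except in one case}
\smallskip

Let $\mathcal L$ be the set of pairs $(A,B)$ obtained in Step 4. It is the set of limit points of the bounded sequence $\big((f_n(1)-f_n(2))/h_\eta(2),f_n(1)\big)$, so it is compact. Let $(A,B)$ and $(A',B')$ belong to $\mathcal L$, and let $y>1$. By \eqref{sand},
$$B'-A'h_\eta(ys)\le B-Ah_\eta(s)\qquad\text{for all large }s.$$
We let $s\to\infty$, then $y\downarrow1$, and we exchange the two pairs.
\begin{itemize}
\item If $\eta>0$, we get $A=A'$.
\item If $\eta=0$, we get $A=A'$, and then $B=B'$.
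\item If $\eta<0$, we get $B+A/\eta=B'+A'/\eta$, and then $A=A'$.
\end{itemize}
So $A$ is always unique, and $B$ is unique if $\eta\le0$.

Let $B^-$ and $B^+$ be the smallest and largest values of $B$, and let $K^\pm(s):=H(B^\pm-Ah_\eta(s))$. By \eqref{port}, for $s$ outside a countable set,
$$K^+(s)=\limsup_nK_n(s),\qquad K^-(s)=\liminf_nK_n(s).$$
By monotonicity, the estimates on these limits in Lemma \ref{tail} a), c), d) and e) apply to $K^\pm(s)$ for all $s$. Furthermore,
\begin{equation}\label{shift}
K^-(s)=K^+(s+\delta(s)),
\end{equation}
where $\delta=0$ if $B^-=B^+$. Otherwise $\eta>0$, $d:=\eta(B^+-B^-)/A>0$, and
$$\delta(s)=(s^\eta+d)^{1/\eta}-s\underset{s\to\infty}{\sim}\frac d\eta\,s^{1-\eta}.$$

Suppose that $B^-<B^+$ and $\eta<1$. Lemma \ref{tail} a) gives $K^-(s)\le e^{-s-\delta(s)}$. We apply Lemma \ref{tail} b) and \eqref{port} along a subsequence which yields $B^-$. For each $s\ge25$, we find $|j|\le4\sqrt s$ such that $K^-(s+j)\ge e^{-s-j}/(40\sqrt s)$. Hence $\delta(s+j)\le\ln(40\sqrt s)$, which is false for large $s$.

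So $\delta(s)$ has a finite limit $\delta_\infty$, and $\delta_\infty=0$ unless $\eta=1$ and $B^-<B^+$. We now distinguish two cases.
\begin{itemize}
\item If $\beta_-=0$, then $K^+(s)=e^{-s}$ by Lemma \ref{tail} c). Hence $K^-(s)\sim e^{-s-\delta_\infty}$, and Lemma \ref{tail} d) forces $\beta_+=0$.
\item If $\beta_->0$, then Lemma \ref{tail} e) and \eqref{shift} give $\beta_+/\beta_-=e^{2\delta_\infty}$.
\end{itemize}
Thus $\beta_-=\beta_+$, except possibly when $\beta_->0$, $\eta=1$ and $B^-<B^+$.

\medskip
\textbf{Step 6: The remaining case is impossible}
\smallskip

In this case $\delta(s)=d>0$ for all $s$. For $(A,B)\in\mathcal L$, we have $H(B-Ah_1(s))=K^+(s+d')$ with $d':=(B^+-B)/A\in[0,d]$.

We first show that $\beta$ is slowly varying at $0$. Let $u_j\to0$ and $v_j\to v>0$ be such that $\beta(u_jv_j)/\beta(u_j)$ converges. Fix $\eps>0$, take $s$ large, and let $n_j:=\lceil s/u_j\rceil$. Along a subsequence, $f_{n_j}\to B-Ah_1$ for some $(A,B)\in\mathcal L$. We evaluate $K_{n_j}(n_ju_jv_j)$ in two ways: by the first part of Lemma \ref{tail} e), and by \eqref{port} together with the asymptotics of $K^+$. If $s$ is large enough, depending only on $\eps$ and $v$, then for large $j$ this probability is within a factor $1+\eps$ of each of
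$$\frac{e^{-sv}}{\sqrt{2\pi sv\,\beta(u_jv_j)}}\qquad\text{and}\qquad\frac{e^{-sv-d'}}{\sqrt{2\pi sv\,\beta_-}}.$$
So $\beta(u_jv_j)$ is within a factor $(1+\eps)^4$ of $\beta_-e^{2d'}$. The same holds for $\beta(u_j)$, with the same $d'$. As $\eps$ is arbitrary, $\beta(u_jv_j)/\beta(u_j)\to1$. This proves that $\beta(uv)/\beta(u)\to1$ as $u\to0$, locally uniformly in $v$.

From the subsequences which yield $B^-$ and $B^+$, we extract subsequences along which $\beta(1/n)$ converges, to $\nu>0$ and $\nu'>0$ respectively. Lemma \ref{stable} gives $K^-=\Phi_\nu$ and $K^+=\Phi_{\nu'}$. Then \eqref{shift} reads
$$\Phi_\nu(s)=\Phi_{\nu'}(s+d)\qquad(s>0).$$
By (T5), $\Phi_{\nu'}$ is Lipschitz near $d$. Hence $\Phi_\nu(0+)-\Phi_\nu(s)=O(s)$ as $s\to0$. But, again by (T5), this difference is of order
$$s^{1-1/\nu}\ \ (\nu>1),\qquad1/\ln(1/s)\ \ (\nu=1),\qquad s^{1-\nu}\ \ (\nu<1).$$
None of these is $O(s)$. This contradiction ends the proof.
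\end{proof}

\subsection{Proof of Theorem \ref{all}: limit laws and domains of attraction}

\begin{proof}
If $\E Y^2<\infty$, then \textbf{A}$(2)$ holds. If $\E Y^2=\infty$ and $(\widehat Q_n)$ has a limit law, then Lemma \ref{reduc} iii) and Proposition \ref{rigid} give \textbf{A}$(\nu)$, and also \textbf{C}$(\xi)$ when $\nu\le1$. We may therefore assume \textbf{A}$(\nu)$ for some $\nu\in[0,2]$.

\medskip
\textbf{The case $\nu\le1$.} Only sufficiency remains. We have $\P(G(\bar Y_n)\le f(ny))=K_n(1/y)$. By Lemma \ref{reduc} iii) and \eqref{theta}, $\P(\widehat Q_n\le f(ny))\to\P(\Theta_\nu\le\theta_\nu y)$ for every $y>0$. Together with \eqref{fU}, this gives the convergence in ii), with $C_\nu=s_\nu/\theta_\nu$.

\medskip
\textbf{The case $\nu>1$.} By Lemma \ref{reduc} and (T5), $(T_n-\tau)/c_n\Longrightarrow S$, and $S$ has a continuous positive density. We are now in a situation of the type studied in \cite{Bal}, and we argue directly. Under \textbf{B}$(\rho,c)$, the convergence to $k_{\rho,c}$ is locally uniform on $\R\setminus\{0\}$. The extended continuous mapping theorem gives the convergence in i).

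Conversely, let $(\widehat Q_n-b_n)/a_n$ have the nondegenerate limit distribution function $H$. Since $\P(\widehat Q_n\le g(\tau+c_ny))\to F_S(y)$, we have
$$\frac{g(\tau+c_ny)-b_n}{a_n}\longrightarrow k(y):=H^{-1}(F_S(y))$$
at the continuity points of $k$. This function is finite, nondecreasing and nonconstant. As $u\downarrow0$, choose $n(u)\to\infty$ with $c_{n(u)}\sim u$, and put $a(u):=a_{n(u)}$. The Stieltjes measures $\Pi_u$ of $y\mapsto g(\tau+uy)/a(u)$ converge vaguely to $\Pi:=dk\ne0$.

For $v>0$ and a bounded interval $E$, we have $a(u)\Pi_u(vE)=a(vu)\Pi_{vu}(E)$. Take for $E$ a large symmetric interval such that $\Pi$ does not charge the endpoints of $E$ and $vE$. Then $a(vu)/a(u)$ has a finite positive limit, which is at least $1$ if $v\ge1$. This limit is multiplicative in $v$, so it equals $v^\rho$ for some $\rho\ge0$. Hence $\Pi(vE)=v^\rho\Pi(E)$ for all intervals $E$.

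If $\rho>0$, then $\Pi(\{0\})=0$, and $\Pi(]0,y])$ and $\Pi([-y,0[)$ are multiples of $y^\rho$. If $\rho=0$, then $\Pi$ is carried by $\{0\}$. In both cases, $k$ is an increasing affine function of some $k_{\rho,c}$ on $\R\setminus\{0\}$. Taking ratios of increments gives \textbf{B}$(\rho,c)$.
\end{proof}

\subsection{Proof of Theorem \ref{normal}: consistency and asymptotic normality}

\begin{proof}
Part i) follows from Lemma \ref{reduc} i) and the continuity of $g$.

For ii), we first notice that $k_{1,1/2}(y)=(1+y)/2$. By monotonicity, \textbf{B}$(1,1/2)$ is therefore equivalent to
\begin{equation}\label{lin}
\frac{g(\tau+uy)-Q}{g(\tau+u)-Q}\underset{u\downarrow0}{\longrightarrow}y\qquad(y\in\R).
\end{equation}
The inverse of this function of $y$ is the ratio in \textbf{N3}, with $g(\tau+u)-Q$ in place of $u$. So \eqref{lin} is equivalent to \textbf{N3}.

Under \textbf{N1} and \textbf{N2}, Lemma \ref{reduc} gives $(T_n-\tau)/e_n\Longrightarrow\mathcal N(0,1)$. With \eqref{lin}, this proves sufficiency.

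Conversely, assume that the limit is Gaussian, and apply Theorem \ref{all}. For $\nu\le1$, the variable $h_\xi(\Theta_\nu)$ is bounded on one side if $\xi\ne0$. If $\xi=0$, then \eqref{theta} and Lemma \ref{tail} a) give $\P(\ln\Theta_\nu\le-y)\le\exp(-\theta_\nu e^y)$. This variable is never Gaussian, so $\nu>1$ and $k_{\rho,c}(S)$ is Gaussian.

As there is no atom, $\rho>0$ and $0<c<1$. Let $f_S$ be the density of $S$. As $\eps\to0$, the probabilities that $k_{\rho,c}(S)$ lies in $]c,c+\eps]$ and in $[c-\eps,c[$ are equivalent to
$$f_S(0)\Big(\frac\eps{1-c}\Big)^{1/\rho}\qquad\text{and}\qquad f_S(0)\Big(\frac\eps c\Big)^{1/\rho}.$$
Hence $\rho=1$ and $c=1/2$, which is \textbf{N3}. Then $S$ itself is Gaussian, so that $\nu=2$, which is \textbf{N1}.

Finally, suppose that $\E Y^2<\infty$ and $q<q'$. The two terms on the right of \eqref{gap} have nonnegative covariance, so that $\Var N_q>\Var N_{q'}$. For a Gaussian $S$, the bounds $\P(S<-y)\ge\P(N_q<-y)$ and $\P(S>y)\le\P(N_{q'}>y)$ would give $\Var N_q\le\Var S\le\Var N_{q'}$. This is impossible, and \textbf{N2} holds.
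\end{proof}

\section{Conclusion}

For independent observations and a fixed level, we have found all the limit laws of the Monte Carlo estimator of the Bregman superquantile, with their domains of attraction. A limit law always requires a regularly varying truncated second moment of the excesses of $\gamma'(X)$. When $\nu>1$, the limit is then determined by the behaviour of $\gamma'$ at the single point $Q$. When $\nu\le1$, it is determined by the growth of the truncated Bregman superquantile $U$. We have not studied rates of convergence, dependent observations, or levels $\alpha$ tending to $1$ with the sample size.

\end{document}
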